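# signSGD with an Audit Learns One Model Without an Honest Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

Bernstein et al. (2019) proved that signSGD with majority vote converges when a fraction $\alpha<1/2$ of the $M$ workers are blind adversaries, who multiply their gradient estimate by a vector chosen before seeing it. Their noise term scales as $1/((1-2\alpha)\sqrt M)$. Past one half, the methods we know of need trusted data or return a list of models. We show that blind adversaries call for neither. For every $\alpha<1$, a server with no data and no trusted worker can train on sign messages and return a single model. The leading noise term scales as $1/\sqrt{(1-\alpha)M}$, as though the adversaries had been removed in advance.

The key observation is that a blind adversary can lower a signal-to-noise ratio but cannot raise it, so stationarity can be audited without knowing who is honest. We add one assumption, a bound on the density of the gradient noise, and prove that without it every algorithm fails at $\alpha\ge1/2$. Our rate also has a term of order $1/\sqrt N$ in the number of samples per worker. For fixed $\alpha>1/2$ we prove that this term is necessary up to logarithms.

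## 1 Introduction

A training job spread over many machines should survive the failure of some of them. Failures need not be rare or independent: one defective software release can corrupt most of a cluster at once. We therefore ask for an algorithm with four properties:

- **R1** it trains on the signs of stochastic gradients;
- **R2** it tolerates any fraction of faulty workers below one;
- **R3** it returns one model, using no trusted data or worker;
- **R4** it keeps the full speedup offered by the honest workers.

Majority vote has **R1** and **R3**. Let $\Delta$ be the initial suboptimality, and let $L$ and $\sigma$ be the sums of the coordinate-wise smoothness constants and noise levels. For blind adversaries, Theorem 2 of Bernstein et al. (2019) gives

$$
\frac1K\sum_{k<K}\mathbb E\|g(x_k)\|_1\le\frac{2}{N^{1/4}}\left[\sqrt{\Delta L}+\frac{\sigma}{(1-2\alpha)\sqrt M}\right],\qquad \alpha<\tfrac12, \tag{1}
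$$

where $g=\nabla f$ and each worker draws $N=K^2$ samples. The bound diverges at one half. Beyond that point, workers who invert their gradients drive the vote uphill.

We obtain all four properties in the same fault model. When the noise has a density on the scale of its variance bound, as Gaussian noise does, our algorithm returns a point $\hat x$ with

$$
\mathbb E\|g(\hat x)\|_1\lesssim\frac1{N^{1/4}}\left[\sqrt{\Delta L}+\frac{\sigma}{\sqrt{(1-\alpha)M}}\right]+\frac{\sigma\log(NMd)}{(1-\alpha)^{3/2}\sqrt N},\qquad \alpha<1. \tag{2}
$$

No such result is possible against arbitrary adversaries, since half of the workers could simulate a different objective. It is possible here because stationarity concerns the size of the gradient and not its sign. If even one worker shows a steady signal at $x$, the gradient there is large. If none does, the gradient is small, because an honest worker would have shown it.

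Algorithm 1 has two stages. In the first, workers vote in groups, and a group splits when its members' voting records cannot all be honest. In the second, the server audits a few points from each group's trajectory and keeps the best.

---

**Algorithm 1: signSGD with an audit.**

*Input:* initial point $x_0$, learning rate $\eta$, iteration count $K$, mini-batch size $n$, poll length $B$, and an integer lower bound $h\ge1$ on the number of honest workers. Stage 2 also uses the noise levels $\sigma_i$. Set

$$
\kappa=\frac Mh,\quad N=2nBK,\quad \ell=\log(30K^2M^2d),\quad \rho=\sqrt{\frac{2\ell}B},\quad \lambda=\frac1{441M\kappa^2\rho^2}.
$$

In a *poll*, each worker sends the signs of $B$ fresh mini-batch gradients at its current point. Their average is its *tally*. Every formula below applies to each coordinate separately. Vectors are indexed by workers and are zero outside the current group $G$, whose indicator vector is $\mathbf 1_G$.

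**Stage 1 (vote).** Start with one group containing all workers, with matrices $A=Z=0\in\mathbb R^{M\times M}$ and a vector $V=0\in\mathbb R^M$. For $k=0,\dots,K-1$, do the following in each group.

1. Poll, obtaining tallies $s$.
2. Put $r_m=V_m/(48\kappa)+12\kappa\rho^2$. Join workers $j$ and $j'$ by an edge if, in every coordinate,
$$|s_j-s_{j'}|\le2\rho\quad\text{and}\quad|Z_{jm}-Z_{j'm}|\le2r_m\ \text{ for all }m.$$
Repeatedly drop any worker with fewer than $h-1$ remaining neighbours. Dropped workers stop moving. Each remaining connected component $G$ becomes a group, inherits a copy of $(A,Z,V)$, and runs steps 3–6.
3. Put $U=e^{\lambda A}/\operatorname{tr}e^{\lambda A}$. Let $p$ be the projection of $\mathbf 1_G^\top Us/\mathbf 1_G^\top U\mathbf 1_G$ onto $[\min_Gs-\rho,\ \max_Gs+\rho]$. Put $a=s-p\mathbf 1_G$ and $u=\mathbf 1_G\odot Ua$.
4. Poll again at the same point. Let $y_j$ be the new tally of worker $j$, projected onto $[s_j-2\rho,s_j+2\rho]$. Put $b=y-p\mathbf 1_G$.
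5. Add $Q=\frac18(a+b)(a+b)^\top-\frac38(a-b)(a-b)^\top$ to $A$. Add $yu^\top$ to $Z$ and $u\odot u$ to $V$.
6. Let $\mu$ be a median of $(s_j)_{j\in G}$. The verdict is $D=\operatorname{sign}(\mu)$ if $|\mu|>1/2$, and $D=\operatorname{sign}(p)$ otherwise. Members update $x\leftarrow x-\eta D$.

**Stage 2 (audit).** Draw $J=\lceil\log_2(2K)\rceil$ independent uniform indices from $\{0,\dots,K-1\}$. The *candidates* are the points with these indices on the trajectories of the surviving groups. Put $q=\lfloor N/(2\kappa J)\rfloor$. Do the following at each candidate.

1. Each of the $M$ workers draws $q$ pairs $(z,z')$ of single-sample gradients.
2. Worker $j$ reports $t_j$, the absolute value of its average of $\operatorname{sign}(z)$. It also reports $\omega_j$, the least of $1,2,4,\dots$ that is at least its median of $|z|/|z-z'|$. This ratio counts as $0$ when $z=0$.
3. With $t=\max_jt_j$ and $\omega=\max_j\omega_j$, coordinate $i$ receives the score $\hat g_i=2\sigma_it$ if $t\le1/2$, and $\hat g_i=8\sigma_i\omega$ otherwise.

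Return the candidate $\hat x$ with the smallest $\sum_i\hat g_i$, or $x_0$ if no group survives.

---

## 2 Related Work

**Sign-based optimisation:** Bernstein et al. (2018) introduced signSGD with majority vote, and Bernstein et al. (2019) proved (1). We reuse their descent argument and their consequence of Gauss's inequality. Safaryan and Richtárik (2021) analyse the method through the probability that each sign is correct.

**Fault tolerance of the vote:** Akoun and Meyer (2022) and Mengoli et al. (2025) treat omniscient adversaries under a condition linking $\alpha$ to the accuracy of an honest sign. Paz et al. (2026) remove this condition, and the assumption on the shape of the noise, for all $\alpha<1/2$. Their analysis does not use independence between workers and so gains no factor $1/\sqrt M$. Park and Lee (2024) weight votes by estimated flip probabilities to cancel the effect of an adversarial minority. All these guarantees require an honest majority.

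**Adversarial majorities:** Charikar et al. (2017) set out the two standard remedies, which are to return a list or to use some trusted data. Cao et al. (2021) take the second route in federated learning. Liu et al. (2024) take the first, for strongly convex losses, using one client's update per round.

**Sources of our techniques:** Testing workers on their accumulated history is due to Alistarh et al. (2018), with non-convex versions by Allen-Zhu et al. (2021) and Karimireddy et al. (2021). Dividing clients into groups with separate models comes from clustered federated learning (Sattler et al., 2021; Werner et al., 2023). Stage 1 solves a problem close to online robust mean estimation (Kane et al., 2023). It uses matrix multiplicative weights (Arora and Kale, 2016), which Dong et al. (2019) applied to robust estimation, and chooses $p$ in the manner of defensive forecasting (Vovk et al., 2005). Our lower bounds adapt the indistinguishability arguments of Marano et al. (2009) and Yin et al. (2018) to adversaries who cannot see the sample they corrupt.

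## 3 Theory

### 3.1 Assumptions

The first four assumptions are those behind (1).

**Assumption 1 (Lower bound).** $f\ge f^*$ on $\mathbb R^d$. We write $\Delta=f(x_0)-f^*>0$.

**Assumption 2 (Smoothness).** For all $x,y$,
$$|f(y)-f(x)-g(x)^\top(y-x)|\le\tfrac12\sum_iL_i(y_i-x_i)^2,$$
where $L_i\ge0$. We write $L=\sum_iL_i>0$.

**Assumption 3 (Variance).** All workers query the same oracle. At $x$ it returns an independent sample $\tilde g(x)$ with mean $g(x)$, whose $i$th component has variance at most $\sigma_i^2$. We write $\sigma=\sum_i\sigma_i$.

**Assumption 4 (Shape of the noise).** Each $\tilde g_i(x)$ is unimodal and symmetric about $g_i(x)$.

An adversary who knows $f$ loses nothing by being blind if there is no noise. The audit therefore needs one more assumption.

**Assumption 5 (Non-degenerate noise).** Each $\sigma_i$ is positive, and for some $\chi\ge1$ each $\tilde g_i(x)$ has a density bounded by $\chi/(2\sigma_i)$.

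Gaussian noise of variance $\sigma_i^2$ has $\chi=1$. The algorithm does not need to know $\chi$.

Assumption 5 can also be enforced by adding uniform noise on $[-\sigma_i,\sigma_i]$ to the oracle, before any fault acts. This multiplies $\sigma_i$ by $2/\sqrt3$ and gives $\chi=2/\sqrt3$. Here, and for mini-batches, we use the theorem of Wintner (1938) that sums of independent symmetric unimodal variables are symmetric and unimodal.

A fixed unknown set $\mathcal H$ of $H=(1-\alpha)M$ workers is honest. We take $\operatorname{sign}(0)$ to be a fresh fair coin.

**Definition 1 (Blind multiplicative adversary; Bernstein et al., 2019).** Before each gradient estimate $\tilde g$ is drawn, the adversary chooses a real vector $v$. It then follows the protocol with $v\odot\tilde g$ in place of $\tilde g$. We let $v$ depend on $f$, on the query point and on the whole past, and we let adversaries collude.

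### 3.2 Convergence Without an Honest Majority

All proofs are in Appendix B. Our bounds are expressed through

$$
\varepsilon_0=2\sqrt{\frac{\Delta L}K}+\frac{9\sigma}{\sqrt{nB(1-\alpha)M}}+\frac{170\,\kappa^{3/2}\ell\,\sigma}{\sqrt N}.
$$

> **Theorem 1 (One model from any fraction of blind adversaries).** Let Assumptions 1–5 hold, and let any fraction $\alpha<1$ of the workers be blind multiplicative adversaries. Run Algorithm 1 with any $n\ge1$ and
> $$h\le(1-\alpha)M,\qquad \eta=\sqrt{\frac{\Delta}{LK}},\qquad B\ge1152\,\kappa^2\ell .$$
> Each worker makes at most $2N$ oracle calls, and for an absolute constant $C$,
> $$\mathbb E\|g(\hat x)\|_1\le C\chi\,\varepsilon_0 .$$

**Remark 1:** to compare with (1), take the smallest allowed $B$, let $K\ge B$, and put $n=\lceil K/B\rceil$. Then $2K^2\le N\le4K^2$, and

$$
\varepsilon_0\le\frac1{N^{1/4}}\left[3\sqrt{\Delta L}+\frac{13\sigma}{\sqrt{(1-\alpha)M}}\right]+\frac{170\,\kappa^{3/2}\ell\,\sigma}{\sqrt N}.
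$$

With $h=H$ this gives (2). Up to constants, the bracket is what (1) gives for the honest workers alone.

**Remark 2:** for $\varepsilon\le\sqrt{\Delta L}$, take $K=\lceil\Delta L/\varepsilon^2\rceil$ and $nB$ just large enough. Then $\varepsilon_0=O(\varepsilon)$ with

$$
N=O\!\left(\frac{\Delta L\sigma^2}{(1-\alpha)M\varepsilon^4}+\frac{\kappa^3\ell^2\sigma^2+\kappa^2\ell\,\Delta L}{\varepsilon^2}\right).
$$

This can be done with $n=1$, although the point stays fixed during a poll. Apart from $L$ and $\sigma$, the dimension enters only through $\ell$.

**Remark 3:** the server need not know $\alpha$. A pessimistic $h$, even $h=1$, leaves the $\varepsilon^{-4}$ term unchanged.

### 3.3 Why the Audit Works

The mean of a sign bit measures the signal-to-noise ratio (SNR) when that ratio is small.

> **Lemma 1.** Under Assumptions 3 and 4, let $\psi$ be the expected sign of component $i$ of a mini-batch gradient of size $n$. If $g_i\neq0$, then $\psi g_i>0$. Moreover,
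> $$|g_i|\le\frac{2\sigma_i}{\sqrt n}|\psi|\ \text{ whenever }|\psi|\le\tfrac34,\qquad |g_i|\sqrt{1-\psi^2}\le\frac{2\sigma_i}{\sqrt{3n}}\ \text{ always}.$$

A blind adversary's sign bit has conditional mean $\psi$, $-\psi$ or $0$. So no worker can look much more decisive than an honest one. The maximum of the reports therefore estimates $|\psi|$, however many workers are corrupt.

At high SNR the signs saturate, and the audit turns to the relative agreement of two samples. This cannot be faked either, because scaling a sample scales its noise too.

> **Lemma 2 (Audit).** Let Assumptions 3–5 hold, let $q\ge32\ell$, and put $\rho'=\sqrt{2\ell/q}$. Suppose at least one worker is honest and the others are blind. For each candidate $x$ and coordinate $i$, with probability at least $1-4Me^{-\ell}$,
> $$|g_i(x)|-2\rho'\sigma_i\le\hat g_i\le640\chi|g_i(x)|+2\rho'\sigma_i .$$

The reports $\omega_j$ are the only messages in Algorithm 1 that are not built from gradient signs. They can be omitted by setting $\hat g_i=\infty$ when $t>1/2$. The proof shows that the lower bound then still holds everywhere, and that the upper bound holds whenever $|g_i|\le\sigma_i/(4\chi)$. Thus signs alone suffice once a good candidate has low SNR in every coordinate.

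### 3.4 Robustness of the Voting Stage

The audit needs a good candidate. Stage 1 supplies one without using blindness or Assumption 5. Here an *arbitrary* adversary may send any tallies in $[-1,1]^d$, knowing everything generated so far, including the honest messages in the current poll. Samples for a poll are drawn only after the previous poll closes.

> **Theorem 2 (Rate of the voting stage).** Let Assumptions 1–4 hold, with arbitrary adversaries and with $h,\eta$ as in Theorem 1. Suppose that either
>
> (a) $B\ge1152\kappa^2\ell$, or
>
> (b) $h>M/2$ and $B\ge128\log\frac{16}{2-\kappa}$.
>
> With probability at least $1-1/(5K)$, all honest workers stay in one group. The iterates of each honest worker satisfy
> $$\frac1K\sum_{k<K}\mathbb E\|g(x_k)\|_1\le\varepsilon_0 .$$

When $h>M/2$ there is at most one group, and no audit is needed. Case (b) with $h=H$ therefore removes the factor $1/(1-2\alpha)$ from (1) under the original four assumptions. The cost is the third term of $\varepsilon_0$ and $O(\log\frac2{1-2\alpha})$ sign messages per iteration.

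In the proof, $p$ acts as a forecast of the honest mean tally. If it is repeatedly wrong, the honest residuals in the two polls are correlated, and $A$ grows along $\mathbf 1_{\mathcal H}$. The choice of $U$ and the splitting rule together prevent any eigenvalue of $A$ from growing.

### 3.5 What Changes at One Half

Theorem 1 has an assumption and a term that (1) lacks. Neither can be dropped.

> **Theorem 3 (Lower bounds for blind majorities).** Fix $\Delta,L,\sigma>0$ and let $d=1$. Consider any algorithm that makes at most $N$ oracle calls per worker, communicates without restriction, and returns one point $\hat x$.
>
> (a) If $\alpha\ge1/2$, there is an instance satisfying Assumptions 1–4, with at most $\alpha M$ blind adversaries, on which $\mathbb E|g(\hat x)|\ge\sqrt{\Delta L}$.
>
> (b) If $\alpha>1/2$ and $M\ge17/(2\alpha-1)^2$, there is an instance satisfying Assumptions 1–5 with $\chi=2$, with at most $\alpha M$ blind adversaries, on which
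> $$\mathbb E|g(\hat x)|\ge\frac14\min\left\{\sqrt{\Delta L},\ \frac{(2\alpha-1)\,\sigma}{12\sqrt{N\log(8M)}}\right\}.$$

**Remark 1:** the initial point already has $|g(x_0)|\le\sqrt{2\Delta L}$. Part (a) thus rules out any improvement beyond a constant factor.

**Remark 2:** below one half, all the noise in (1) decays as $1/\sqrt M$, so plain majority vote has the better bound when $M$ is very large compared with $K$. Above one half, part (b) rules out such decay. For fixed $\alpha\in(1/2,1)$ and $h=H$, it matches the third term of $\varepsilon_0$ up to logarithms.

## 4 Discussion and Conclusion

For blind adversaries, the largest tolerable fraction depends on the noise. It is one half under the assumptions of Bernstein et al. (2019), and it rises to one when the noise is non-degenerate. In the second case the leading term of the rate depends only on the number of honest workers.

This work is theoretical, and we report no experiments. The constants are large, and the server stores $O(dM^2)$ numbers per group. The honest set must be fixed, and the audit needs the noise levels $\sigma_i$. We have not shown that the dependence on $\chi$ or $\kappa$ is optimal. The leading term matches the known fault-free guarantee, but we prove no lower bound for it. It also remains open whether that term can be attained with all workers on one trajectory throughout.

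## Appendix A: Bits Sent

All counts are per worker and coordinate.

An iteration of Stage 1 sends one bit down and $2B$ sign bits up. If workers add their signs locally, the uplink costs $2\lceil\log_2(B+1)\rceil$ bits. With the smallest allowed $B$, this is $O(\log\kappa+\log\ell)$ in case (a) of Theorem 2. In case (b) it is $O(1)$ for fixed $\kappa<2$. Plain majority vote uses one bit.

Groups are disjoint and have at least $h$ members, so there are at most $\kappa J$ candidates. Each lies in $x_0+\eta\{-K,\dots,K\}^d$ and costs $\lceil\log_2(2K+1)\rceil$ bits to announce. The report $t_j$ costs $\lceil\log_2(q+1)\rceil$ bits. On the event in the proof of Lemma 2, the exponent of $\omega_j$ costs $O(\log\log(4+\chi|g_i|/\sigma_i))$ bits.

## Appendix B: Proofs

### B.1 Accuracy of a Sign Bit

*Proof of Lemma 1.* The claims are immediate if $g_i=0$ or $\sigma_i=0$. Otherwise put $S=\sqrt n|g_i|/\sigma_i$. Lemma 1 of Bernstein et al. (2019) states that, for symmetric unimodal noise, the sign is wrong with probability at most $\frac12-\frac S{2\sqrt3}$ if $S\le2/\sqrt3$, and at most $\frac2{9S^2}$ otherwise. In particular $\psi g_i>0$.

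If $S\le2/\sqrt3$, then $|\psi|\ge S/\sqrt3$, and both inequalities follow.

If $S>2/\sqrt3$, then $|\psi|\ge1-\frac4{9S^2}>\frac23$. Hence $S^2(1-\psi^2)\le2S^2(1-|\psi|)\le\frac89$. Also, $|\psi|\le\frac34$ forces $S\le\frac43\le2|\psi|$. ∎

We will also need a crude bound for failure events. Minimising the upper bound in Assumption 2 along $-\operatorname{sign}g(x)$ gives $\|g(x)\|_1^2\le2L(f(x)-f^*)$. If $\|x-x_0\|_\infty\le K\eta$, Assumption 2 then gives $f(x)-f^*\le(\sqrt\Delta+K\eta\sqrt{L/2})^2$. So every iterate and every candidate satisfies

$$
\|g(x)\|_1\le\sqrt{2\Delta L}+K\eta L\le\tfrac52\sqrt{K\Delta L}. \tag{3}
$$

### B.2 Accuracy of the Audit

*Proof of Lemma 2.* Put $S=|g_i(x)|/\sigma_i$, and let $\psi$ be the expected sign of one sample. By symmetry and Assumption 5,
$$|\psi|=\mathbb P[|\tilde g_i-g_i|<|g_i|]\le\chi S.$$
Note also that $\rho'\le1/4$.

*The reports $t_j$.* Every sign has conditional mean in $[-|\psi|,|\psi|]$, and an honest sign has mean $\psi$. By the Azuma–Hoeffding inequality, a worker's average sign is within $\rho'$ of the average of its conditional means, except with probability $2e^{-\ell}$. When this holds for all workers,

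$$
\big|t-|\psi|\big|\le\rho'. \tag{4}
$$

*No worker overstates $\omega_j$.* Put $R=10\max(1,\chi S)$. Write the second sample of a pair as $z'=v'\tilde g_i'$, and condition on the past, including $z$ and $v'$. The ratio can reach $R$ only if $z\ne0$, $v'\ne0$ and
$$|\tilde g_i'-c|\le|c|/R,\qquad\text{where }c=z/v'.$$
This confines $\tilde g_i'$ to an interval of length $2|c|/R$. There are two cases.

- If $|c|\le2|g_i|$, Assumption 5 bounds the probability of the interval by $2\chi S/R\le1/4$.
- If $|c|>2|g_i|$, the interval lies at distance at least $0.4|c|$ from $g_i$. A symmetric unimodal density is at most $1/(2r)$ at distance $r$ from its centre. So the probability is at most $2.5/R\le1/4$.

By Azuma–Hoeffding, the median ratio is below $R$ except with probability $e^{-q/8}$. In that case $\omega_j\le2R$.

*An honest worker does not understate $\omega_j$.* By Chebyshev's inequality, both $|z-g_i|\le4\sigma_i$ and $|z-z'|\le4\sigma_i$ hold with probability at least $13/16$. The ratio is then at least $(S-4)/4$. So is the median, except with probability $e^{-q/8}$. This gives $S\le4\omega_j+4\le8\omega_j$.

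Since $e^{-q/8}\le e^{-\ell}$, with probability at least $1-4Me^{-\ell}$ we have (4) and
$$S\le8\omega\le160\max(1,\chi S).$$

If $t\le1/2$, then $|\psi|\le3/4$, and Lemma 1 gives $S-2\rho'\le2t\le2\chi S+2\rho'$. If $t>1/2$, then $\chi S\ge|\psi|>1/4$, so $S\le8\omega\le640\chi S$. Multiplying by $\sigma_i$ finishes the proof. ∎

### B.3 Convergence of the Voting Stage

*Proof of Theorem 2.* Let $T$ be the first iteration whose split fails to leave all honest workers in one group, with $T=K$ if there is none. In iterations $k\le T$ the honest workers start from a common point $x_k$. Let $\psi_k$ be the mean of an honest tally there. For $k<T$, let $G_k$ be their group after the split. All other quantities refer to this group. We suppress the coordinate index until Step 5.

**Step 1: the honest workers stay together.** Write $\bar y_{k,j}$ for the second tally before projection. Let $\mathcal E$ be the event that the following hold in every coordinate, for every honest $j$ and every $m$:

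- $|s_{k,j}-\psi_k|\le\rho$ in all iterations $k\le T$, and $|\bar y_{k,j}-\psi_k|\le\rho$ for all $k<T$;
- $\big|\sum_{k'<k}u_{k',m}(\bar y_{k',j}-\psi_{k'})\big|\le r_{k,m}$ for all $k\le T$.

Here $r_{k,m}$ is computed from $V_{k,m}=\sum_{k'<k}u_{k',m}^2$.

By Hoeffding's inequality, each inequality in the first item fails with probability at most $2e^{-B\rho^2/2}=2e^{-\ell}$.

For the second item, $u_k$ is fixed before the second poll. Hence, for any $\theta>0$,
$$
\exp\Big(\pm\theta\sum_{k'<k}u_{k',m}(\bar y_{k',j}-\psi_{k'})-\frac{\theta^2V_{k,m}}{2B}\Big),
$$
stopped at $T$, is a non-negative supermartingale starting at 1. By Ville's inequality it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. The choice $\theta=B/(24\kappa)$ gives $\theta V_{k,m}/(2B)+\ell/\theta=r_{k,m}$. Therefore
$$\mathbb P[\mathcal E^c]\le(4KMd+2M^2d)e^{-\ell}\le\frac1{5K}.$$

On $\mathcal E$, projection never changes an honest tally. If $T<K$, any two honest workers are therefore joined at iteration $T$. They form a clique of size $H\ge h$, so none is dropped and all lie in one component. This contradicts the definition of $T$, so $T=K$ on $\mathcal E$. Steps 2 and 3 take place on $\mathcal E$.

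**Step 2: every member has a nearly honest record.** Take every third vertex on a shortest path in $G_k$. Their closed neighbourhoods are disjoint and each has at least $h$ members, so there are at most $\kappa$ such vertices. Thus $G_k$ has diameter at most $3\kappa-1$. Following a path from $m\in G_k$ to an honest worker gives

$$
|s_{k,m}-\psi_k|\le(6\kappa-1)\rho,\qquad
\Big|\sum_{k'<k}u_{k',m}(y_{k',m}-\psi_{k'})\Big|\le6\kappa\,r_{k,m}. \tag{5}
$$

The second bound compares $Z_{mm}$ with $Z_{jm}$ for an honest $j$. It uses the fact that the groups $G_k$ are nested.

The tallies $s_{k,m}$ in $G_k$ span at most $(6\kappa-2)\rho$. Together with (5), this shows that $|a_{k,m}|$, $|b_{k,m}|$ and $|y_{k,m}-\psi_k|$ are all at most $w:=7\kappa\rho$ for $m\in G_k$.

**Step 3: the matrix $A$ stays small.** Write $Q=P\Gamma P^\top$, where
$$P=[\,a\ \ b\,],\qquad \Gamma=\begin{pmatrix}-1/4&1/2\\1/2&-1/4\end{pmatrix}.$$
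We have $\|\Gamma\|=3/4$, $\|P\|^2\le2Mw^2$ and $\lambda=1/(9Mw^2)$. It follows that
$$\|\lambda Q\|\le1,\qquad\lambda Q^2\preceq\tfrac18(aa^\top+bb^\top).$$

Now use the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$, and the bound $e^Y\preceq I+Y+Y^2$ for $\|Y\|\le1$. These give

$$
\frac1\lambda\log\frac{\operatorname{tr}e^{\lambda(A+Q)}}{\operatorname{tr}e^{\lambda A}}
\le\operatorname{tr}(UQ)+\lambda\operatorname{tr}(UQ^2)
\le a^\top Ub-\tfrac18a^\top Ua
\le u^\top b-\tfrac18\|u\|_2^2. \tag{6}
$$

The last inequality holds because $b$ is supported on $G_k$ and $U^2\preceq U$.

Let $p^\circ$ be the value of $p$ before projection. Then
$$\textstyle\sum_mu_m=(p^\circ-p)\,\mathbf 1_{G_k}^\top U\mathbf 1_{G_k}.$$
The interval onto which we project contains $\psi_k$, so $(\psi_k-p)(p^\circ-p)\le0$. Hence
$$u_k^\top b_k\le\sum_{m\in G_k}u_{k,m}(y_{k,m}-\psi_k).$$

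Fix $m\in G_0$, and let $\tau$ be the last iteration with $m\in G_\tau$. Apply (5) at $\tau$, and bound the final summand using $|u|w\le u^2/8+2w^2$:

$$
\sum_{k\le\tau}u_{k,m}(y_{k,m}-\psi_k)\le6\kappa r_{\tau,m}+\tfrac18u_{\tau,m}^2+2w^2=\tfrac18\sum_{k\le\tau}u_{k,m}^2+170\kappa^2\rho^2 .
$$

Sum this over $m$, and sum (6) over $k$. The terms in $\|u_k\|_2^2$ cancel. The largest eigenvalue of the final matrix $A_K$ is therefore at most

$$
\frac{\log M}\lambda+170M\kappa^2\rho^2=M\kappa^2\rho^2(441\log M+170)\le\frac{442M\kappa^2\ell^2}B. \tag{7}
$$

**Step 4: the forecast is accurate.** Let $\xi_k$ and $\zeta_k$ be the averages over honest $j$ of $s_{k,j}-\psi_k$ and $\bar y_{k,j}-\psi_k$. Set $\xi_k=0$ for $k>T$ and $\zeta_k=0$ for $k\ge T$. Since each poll uses fresh samples,
$$\mathbb E\xi_k^2\le\frac1{BH},\qquad\mathbb E\zeta_k^2\le\frac1{BH},\qquad\mathbb E\xi_k\zeta_k=0.$$

On $\mathcal E$, put $e_k=p_k-\psi_k$. For the unit vector $\varphi=\mathbf 1_{\mathcal H}/\sqrt H$,
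$$
\varphi^\top Q_k\varphi=\frac H2\Big(e_k-\frac{\xi_k+\zeta_k}2\Big)^2-\frac{3H}8(\xi_k-\zeta_k)^2 .
$$
By (7) and $M/H\le\kappa$,
$$
\sum_k\Big(e_k-\frac{\xi_k+\zeta_k}2\Big)^2\le\frac34\sum_k(\xi_k-\zeta_k)^2+\frac{884\kappa^3\ell^2}B .
$$
The triangle and Cauchy–Schwarz inequalities, with $\sqrt{3/2}+\sqrt{1/2}<2$, now give

$$
\mathbb E\Big[\mathbb I_{\mathcal E}\,\frac1K\sum_k|e_k|\Big]\le\frac2{\sqrt{BH}}+\frac{30\kappa^{3/2}\ell}{\sqrt{BK}}. \tag{8}
$$

**Step 5: the cost of wrong verdicts.** Write $g_k=g(x_k)$. Let $F_{k,i}$ be the event that $k<T$ and $|\mu_{k,i}-\psi_{k,i}|>1/4$.

Work on $\mathcal E$, outside $F_{k,i}$. If $|\mu_{k,i}|>1/2$, the verdict has the sign of $\psi_{k,i}$ and so is not wrong. Otherwise $|\psi_{k,i}|\le3/4$, and a wrong verdict implies $|\psi_{k,i}|\le|e_{k,i}|$. Lemma 1 therefore gives, on $\mathcal E$,

$$
|g_{k,i}|\,\mathbb I[D_{k,i}g_{k,i}<0]\le\frac{2\sigma_i}{\sqrt n}|e_{k,i}|+|g_{k,i}|\,\mathbb I[F_{k,i}]. \tag{9}
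$$

In case (a), $6\kappa\rho\le1/4$. By (5), $F_{k,i}$ cannot occur on $\mathcal E$.

In case (b), put $\nu=1-\kappa/2$. On $F_{k,i}$, at least half of $G_k$ have tallies more than $1/4$ from $\psi_{k,i}$. At least $H-|G_k|/2\ge\nu H$ of these workers are honest. Condition on the history before iteration $k$, on the event $k\le T$. Honest workers then deviate by this much independently, each with some probability $\delta$. The inequalities of Hoeffding and Chebyshev give
$$\delta\le2e^{-B/32}\le\nu/2,\qquad\delta\le16(1-\psi_{k,i}^2)/B.$$

Chebyshev's inequality for the number of deviating workers bounds the conditional probability of $F_{k,i}$ by $4\delta/(\nu^2H)$. Bound $\delta$ by the geometric mean of $2e^{-B/32}$ and $16(1-\psi_{k,i}^2)/B$. Then Lemma 1 and $e^{-B/64}\le\nu^2/64$ give

$$
\mathbb E\big[|g_{k,i}|\,\mathbb I[F_{k,i}]\big]\le\frac{4\sqrt{32}\,e^{-B/64}}{\nu^2H\sqrt B}\cdot\frac{2\sigma_i}{\sqrt{3n}}\le\frac{\sigma_i}{2\sqrt{nBH}}. \tag{10}
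$$

**Step 6: descent.** On $\mathcal E$, Assumption 2 gives
$$
f(x_{k+1})-f(x_k)\le-\eta\|g_k\|_1+\frac{\eta^2L}2+2\eta\sum_i|g_{k,i}|\,\mathbb I[D_{k,i}g_{k,i}<0].
$$
Sum over $k$, divide by $\eta K$, and use (8)–(10):
$$
\mathbb E\Big[\mathbb I_{\mathcal E}\,\frac1K\sum_k\|g_k\|_1\Big]\le\frac32\sqrt{\frac{\Delta L}K}+\frac{9\sigma}{\sqrt{nBH}}+\frac{120\kappa^{3/2}\ell\,\sigma}{\sqrt{nBK}}.
$$
By (3), the event $\mathcal E^c$ contributes at most $\frac12\sqrt{\Delta L/K}$ for any honest worker. Since $nBK=N/2$ and $120\sqrt2<170$, the total is at most $\varepsilon_0$. ∎

### B.4 Convergence of the Returned Model

*Proof of Theorem 1.* We have $J\le\min(K,\ell)$ and $N\ge2304\kappa^2\ell K$. Hence $q\ge32\ell$ and $q\ge N/(3\kappa J)$, which gives $\rho'\le\ell\sqrt{6\kappa/N}$. The audit uses at most $2q\kappa J\le N$ oracle calls per worker, and Stage 1 uses at most $N$.

On $\mathcal E$, let $\bar g$ be the average of $\|g(x_k)\|_1$ along the honest group's trajectory. By Markov's inequality, some candidate $x^*$ has $\|g(x^*)\|_1\le2\bar g$, except with probability $2^{-J}\le1/(2K)$.

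Conditionally on the candidates, Lemma 2 holds at all of them and in every coordinate, except with probability $4M^2Jde^{-\ell}\le2/(15K)$.

So these two events and $\mathcal E$ hold together with probability at least $1-1/K$. When they do,
$$
\|g(\hat x)\|_1\le\sum_i\hat g_i(\hat x)+2\rho'\sigma\le\sum_i\hat g_i(x^*)+2\rho'\sigma\le1280\chi\bar g+4\rho'\sigma .
$$
Otherwise we use (3). Theorem 2 now gives
$$
\mathbb E\|g(\hat x)\|_1\le1280\chi\varepsilon_0+4\ell\sigma\sqrt{\frac{6\kappa}N}+\frac52\sqrt{\frac{\Delta L}K}\le1300\chi\varepsilon_0 .
$$
∎

### B.5 Lower Bounds

*Proof of Theorem 3.* Take $x_0=0$. For $0<\varepsilon\le\sqrt{\Delta L}$, define
$$f_\pm(x)=\frac{\varepsilon^2}L\log\big(1+e^{\pm2Lx/\varepsilon}\big).$$
Both functions are positive, with $0<f_\pm''\le L$ and $f_\pm(0)\le\Delta$. So Assumptions 1 and 2 hold with $f^*=f_\pm(0)-\Delta$. Their derivatives $g_\pm$ never vanish, and

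$$
|g_+(x)|+|g_-(x)|=2\varepsilon\quad\text{for all }x. \tag{11}
$$

**(a)** Take $\varepsilon=\sqrt{\Delta L}$ and a noiseless oracle. Divide the workers into two sets of size at most $\lceil M/2\rceil\le\alpha M$.

For $f_+$, the first set is honest and the second multiplies its gradients by $g_-(x)/g_+(x)$. For $f_-$, the second set is honest and the first multiplies by $g_+(x)/g_-(x)$. In both instances the first set sees $g_+$ and the second sees $g_-$. Thus $\hat x$ has the same law in both, and (11) proves the claim.

**(b)** Let $\varepsilon$ be the minimum in the statement. Put $\sigma_0=\sigma/\sqrt2$ and $\beta=(2\alpha-1)/4$, and note that $2\varepsilon\le\sigma_0$.

*The oracles.* Let $X$ be standard normal and let $r,r'$ be fair signs, all independent. At a query point $x$, define the laws
$$
P_\pm:\ \ g_\pm(x)+r\,g_\mp(x)+\sigma_0X,\qquad\qquad P_0:\ \ r\,g_+(x)+r'g_-(x)+\sigma_0X .
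$$
The oracle for $f_\pm$ has law $P_\pm$. This is an equal mixture of two normals whose means differ by at most $2\sigma_0$, so it is symmetric and unimodal. Its variance is at most $\sigma^2$ and its density is at most $1/(\sigma\sqrt\pi)$. Hence Assumptions 3–5 hold with $\chi=2$.

Multiplying a sample from either oracle by a fair sign gives the law $P_0$. Fix one oracle $P\in\{P_+,P_-\}$. Then $dP/dP_0=1+\vartheta$, where $\vartheta$ is odd. Moreover $\vartheta(z)$ is a convex combination of the two values $\tanh(cz/\sigma_0^2)$, as $c$ ranges over the two component means. These means satisfy $|c|\le2\varepsilon$. So for $z\sim P_0$ and $\theta>0$,

$$
\mathbb Ee^{\theta\vartheta(z)}=\mathbb E\cosh(\theta\vartheta(z))\le\mathbb E\cosh(2\theta\varepsilon z/\sigma_0^2)\le e^{4\theta^2\varepsilon^2/\sigma_0^2}. \tag{12}
$$

*The adversaries.* Make each worker honest independently with probability $\frac12-\beta$. For worker $j$, define
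$$\pi_j=\big(\tfrac12-\beta\big)\prod(1+\vartheta(z)),$$
where the product runs over its samples so far, after corruption.

While $\pi_j\le\frac12$, an adversarial worker $j$ chooses $v=1$ with probability $(\frac12-\pi_j)/(1-\pi_j)$, and $v=-1$ otherwise. If $\pi_j>\frac12$, it chooses $v=1$. This rule uses only the past, so it is blind.

Let the *transcript* consist of the algorithm's random seed and all samples after corruption. We claim that, until some $\pi_j$ exceeds $\frac12$, each $\pi_j$ is the posterior probability that worker $j$ is honest, and each new sample has conditional law $P_0$.

The claim follows by induction. The likelihood of a transcript factorises over workers, so a sample changes only its own worker's posterior. Given the transcript, the next multiplier of worker $j$ equals $1$ with probability $\pi_j+(\frac12-\pi_j)=\frac12$. So its next sample has law $P_0$, and Bayes' rule multiplies the posterior by $dP/dP_0$.

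*Comparison with a reference run.* Consider the run in which every sample is drawn from $P_0$. It does not depend on which objective was chosen. By (11), one of the two objectives has $|g(\hat x)|\ge\varepsilon$ with probability at least $\frac12$ in this run. Choose that objective and its oracle.

Since $(\frac12-\beta)e^{2\beta}\le\frac12$, the value $\pi_j$ can exceed $\frac12$ only if a partial sum of worker $j$'s values $\vartheta(z)$ exceeds $2\beta$. By (12) and Ville's inequality, in the reference run this happens for some worker with probability at most
$$M\exp\Big(-\frac{\beta^2\sigma_0^2}{4N\varepsilon^2}\Big)\le\frac18 .$$
On all other transcripts, the true and reference laws agree. So the true run has $|g(\hat x)|\ge\varepsilon$ with probability at least $\frac38$.

Finally, $1-\alpha=\frac12-2\beta$. By Hoeffding's inequality, more than $\alpha M$ workers are adversarial with probability at most $e^{-2\beta^2M}\le\frac18$. Hence some fixed set of at most $\alpha M$ adversaries gives $\mathbb P[|g(\hat x)|\ge\varepsilon]\ge\frac14$, which proves the claim. ∎
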